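# On a Short Proof of Minimax Optimality of f-GANs for Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ding, Huang and Yu (2020) showed that f-GANs with two-layer sigmoid discriminators estimate a Gaussian mean at the minimax rate under Huber's contamination model. We give a short proof of their theorem from first principles. One Taylor expansion shows that the rescaled f-GAN objective equals the halfspace distance up to a uniformly small error, so robustness follows from the triangle inequality. We then bound the sampling error by following maximum-margin separators along growing prefixes of the sample. The only probability inequalities needed are Markov's inequality and the union bound, and all constants are explicit.

## 1 Introduction

In the contamination model of Huber (1964), one observes independent points

$$X_1,\dots,X_n\sim\mathbb Q=(1-\epsilon)\,\mathcal N(\theta,I_p)+\epsilon\,\mathbb H, \tag{1}$$

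where $0\le\epsilon<1$ and nothing is known about the distribution $\mathbb H$. The best possible error in estimating $\theta$ has order $\sqrt{p/n}\vee\epsilon$ (Chen et al., 2018). Gao et al. (2019) attained this rate with two particular generative adversarial networks (GANs). The main theorem of Wu et al. (2020) extends it to the f-GAN family of Nowozin et al. (2016).

The proof of Wu et al. works with the f-GAN objective itself. Since this objective is not a metric, they compare distributions through perturbation lemmas and then recover the Euclidean error by a semiconvexity argument. Their sampling bound uses bounded differences, symmetrization, contraction, and a Rademacher complexity estimate from Gao et al. (2019). That estimate rests in turn on covering numbers of VC classes and Dudley's entropy integral. The later framework of Zhu et al. (2022) has a similar outline and also imports its sampling bound. It treats more distributions, but its bound for the mean carries an extra logarithm.

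This note offers the following:

- We show that the rescaled objective is uniformly close to a single metric, which does not depend on the divergence, the output activation or the network width. Given the classical deviation bound for halfspaces, the theorem then takes a few lines.
- We prove that deviation bound too, with no logarithmic loss, from one exponential moment. We use no symmetrization, VC dimension, or covering or packing numbers.
- We carry the argument over to sparse means and unknown covariance.

Appendices A and B contain the whole proof of the main theorem. They rely on none of the cited papers.

## 2 Preliminary

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\Phi$ for the standard normal distribution function. Let $\mathbb P_\eta=\mathcal N(\eta,I_p)$, and let $\hat{\mathbb Q}_n$ be the empirical distribution of the sample.

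For $x\in\mathbb R^p$ put $\tilde x=(x,1)$. A *halfspace* is a set $\{x:v^\top\tilde x>0\}$ with $v\in\mathbb R^{p+1}$, so $\emptyset$ and $\mathbb R^p$ are included. The *halfspace distance* is

$$\rho(\mathbb P,\mathbb P')=\sup_{B\text{ halfspace}}\big(\mathbb P(B)-\mathbb P'(B)\big). \tag{2}$$

The complement of a halfspace is a decreasing limit of halfspaces, so taking absolute values in (2) does not change the supremum. Hence $\rho$ is symmetric and satisfies the triangle inequality. Under (1) we have $\rho(\mathbb Q,\mathbb P_\theta)\le\epsilon$.

Minimizing a metric gives a robust estimator, by the triangle inequality. This principle is due to Donoho and Liu (1988). Zhu et al. (2019) developed it for GANs, and Zhu et al. (2020) analyzed the minimizer of $\rho$. The last step of our proof is this argument.

## 3 f-GAN

Let $f$ be a convex function on $\mathbb R_+$ with $f(1)=0$, and let $f^\star(t)=\sup_x(xt-f(x))$. Given a class $\mathcal V$ of networks and an output activation $g$, the f-GAN objective and estimator are

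$$\mathsf D(\mathbb P,\mathbb P')=\sup_{V\in\mathcal V}\Big(\mathbf E_{\mathbb P}\,g(V)-\mathbf E_{\mathbb P'}f^\star(g(V))\Big),\qquad \hat\theta_n\in\operatorname*{argmin}_{\eta\in\mathbb R^p}\mathsf D(\hat{\mathbb Q}_n,\mathbb P_\eta). \tag{3}$$

We keep the two assumptions of Wu et al. (2020).

**Assumption 1.** *With $\sigma(z)=1/(1+e^{-z})$, a width $l\ge1$ and a radius $\kappa>0$,*

$$\mathcal V=\Big\{x\mapsto\sum_{j=1}^l w_j\,\sigma(u_j^\top x+b_j)\ :\ \|w\|_1\le\kappa,\ u_j\in\mathbb R^p,\ b_j\in\mathbb R\Big\}.$$

**Assumption 2.** *The function $g$ is $C^2$, with $g'>0$ and $g(0)\in\partial f(1)$, and $f^\star$ is $C^2$ on the range of $g$.*

The pair $(f,g)$ enters our bound only through the constant

$$K=\frac1{g'(0)}\max_{|z|\le1}\Big(|g''(z)|\vee|(f^\star\circ g)''(z)|\Big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $r=p+1+\lceil\log(1/\delta)\rceil$. If $\kappa\le1$, then with probability at least $1-\delta$ every minimizer in (3) satisfies*

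$$\|\hat\theta_n-\theta\|\wedge1\le6\Big(76\sqrt{r/n}+\epsilon+K\kappa\Big). \tag{4}$$

*In particular, for every $C_0>0$ there are $c,C>0$, depending only on $C_0$ and $K$, with the following property. If $\kappa\le C_0(\sqrt{p/n}+\epsilon)$ and $\sqrt{p/n}+\epsilon\le c$, then for $n\ge c^{-2}\log(1/\delta)$, with probability at least $1-\delta$,*

$$\|\hat\theta_n-\theta\|\le C\left(\sqrt{\frac pn}\vee\epsilon+\sqrt{\frac{\log(1/\delta)}n}\right). \tag{5}$$

Bound (5) is Theorem 1 of Wu et al. They state it with a symbol $\lesssim$ that they define for sufficiently large $n$, and $n\ge c^{-2}\log(1/\delta)$ makes that requirement explicit. A condition of this order is necessary. If $\mathbb H$ is the point mass at $0$, then all observations equal $0$ with probability $\epsilon^n$, whatever $\theta$ is. So for $\delta<\epsilon^n$, no estimator has an error bound that is uniform in $\theta$.

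The proof has two ingredients. The first (Lemma 1) is that

$$\mathsf D/(g'(0)\kappa)=\rho+O(\kappa)$$

for all pairs of distributions. Parts of this observation are known. Gao et al. (2019) noted that steep sigmoids approach halfspace indicators, and Zhu et al. (2022) treated the sigmoid as a distribution function. Gao et al. and Wu et al. expand the objective along one neuron at the end of their proofs, and Wang and Tan (2021) pointed out that small weights ease the analysis. We expand the whole objective, from both sides, at the start. After that, neither $f$ nor the network appears again.

The second ingredient (Lemma 2) is the bound $\rho(\hat{\mathbb Q}_n,\mathbb Q)\le76\sqrt{r/n}$. Apart from the constant, this is classical (Talagrand, 1994; Li et al., 2001). The most elementary earlier proof we know is by Csikós and Mustafa (2022), who treat general finite set systems. It has three stages: a bound with an extra logarithm, a packing lemma, and chaining along packings.

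We also use chaining, an idea of Kolmogorov, but the sample itself supplies the chain. We approximate a halfspace by the maximum-margin separator of the first $m$ points, for geometrically growing $m$. Suppose that two consecutive separators differ on a set of mass $q$. The first $m$ points must all miss this set, which has probability about $e^{-qm}$. The other points contribute about $e^{\lambda^2nq}$ to the exponential moment at parameter $\lambda$. For $\lambda\approx\frac12\sqrt{m/n}$ the first factor absorbs the second, whatever $q$ is. Thus we never have to estimate the quality of an approximation, which is the usual job of a packing lemma.

Describing a separator by a few sample points goes back to Vapnik and Chervonenkis (1974). The union bound over such descriptions is the compression argument of Littlestone and Warmuth (1986), and the use of random points to tell sets apart appears in Dudley (1978). We have not seen these ideas combined in one exponential moment before.

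Table 1: What each proof uses.

| Task | Wu et al. (2020), including imported results | This note |
|---|---|---|
| Handling $f$, $g$ and the network | Lipschitz bounds, contraction, semiconvexity | One Taylor expansion |
| Handling contamination | Two lemmas on $\mathsf D$ and a six-step comparison | Triangle inequality |
| Sampling error | Bounded differences, symmetrization, VC covering numbers, entropy integral | One exponential moment and a union bound along a chain |

## 4 Adaptation to Other Settings

Wu et al. also study two variants of (3). Our proof handles both with small changes.

### 4.1 Adaptation to Sparsity

**Corollary 1.** *Suppose $\|\theta\|_0\le s$, where $1\le s\le p$. Restrict (3) to $\|\eta\|_0\le s$ and $\|u_j\|_0\le2s$. Then (4) holds with $r=d+1+\lceil\log(\binom pd/\delta)\rceil$, where $d=2s\wedge p$.*

This gives the rate $\sqrt{s\log(ep/s)/n}\vee\epsilon$ whenever $\kappa$ is at most of that order.

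### 4.2 Adaptation to Unknown Covariance

**Corollary 2.** *Let the clean distribution be $\mathcal N(\theta,\Sigma)$. In (3), minimize over $\mathcal N(\eta,\Gamma)$, with $\Gamma$ in any set of positive definite matrices that contains $\Sigma$. Then (4) holds with $\|\hat\theta_n-\theta\|/\sqrt{\|\Sigma\|_2}$ in place of $\|\hat\theta_n-\theta\|$.*

## 5 Concluding Remarks

With small output weights, all f-GANs approximately minimize the same metric, which explains why they share one rate. Two questions lie outside our argument.

**Larger Output Weights.** For constant $\kappa$, the term $K\kappa$ in (4) need not be small. Deciding which divergences remain optimal in that regime requires more than a first-order expansion.

**Sharp Constants.** We chose the constants in Lemma 2 for ease of checking. We do not know how small this method can make them.

## A Technical Lemmas

**Lemma 1** (Linearization)**.** *Under Assumptions 1 and 2 with $\kappa\le1$, any two distributions $\mathbb P,\mathbb P'$ satisfy*

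$$\left|\frac{\mathsf D(\mathbb P,\mathbb P')}{g'(0)\kappa}-\rho(\mathbb P,\mathbb P')\right|\le K\kappa.$$

*Proof.* Since $f(1)=0$, we have $f^\star(t)\ge t$, with equality at $t=g(0)\in\partial f(1)$. So $f^\star\circ g-g$ attains its minimum value $0$ at the origin, and $g$ and $f^\star\circ g$ have the same value and slope there. As $|V|\le\kappa$, Taylor's theorem puts both $g(V)$ and $f^\star(g(V))$ within $g'(0)K\kappa^2/2$ of $g(0)+g'(0)V$. It therefore suffices to show

$$\sup_{V\in\mathcal V}\big(\mathbf E_{\mathbb P}V-\mathbf E_{\mathbb P'}V\big)=\kappa\,\rho(\mathbb P,\mathbb P').$$

The identity $\sigma(z)=\int\mathbf 1\{z>t\}\,\sigma'(t)\,dt$ writes each neuron as an average of halfspace indicators, which gives "$\le$". As $j\to\infty$, the networks $\kappa\,\sigma(j^2v^\top\tilde x-j)$ converge boundedly to $\kappa\,\mathbf 1\{v^\top\tilde x>0\}$ at every $x$, which gives "$\ge$". □

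**Lemma 2** (Sampling error)**.** *Let $\mathbb Q$ give positive mass to every nonempty open subset of $\mathbb R^p$. Let $\delta\in(0,1)$ and $r=p+1+\lceil\log(1/\delta)\rceil$. Then $\rho(\hat{\mathbb Q}_n,\mathbb Q)\le76\sqrt{r/n}$ with probability at least $1-\delta$.*

*Proof.* We may assume $r\le n$, since $\rho\le1$. Extend the sample to an infinite i.i.d. sequence, and for $k\ge0$ put

$$m_k=(4^k-1)r,\qquad \lambda_k=\frac12\sqrt{\frac{m_k+r}n}=2^{k-1}\sqrt{\frac rn},\qquad S(\varphi)=\sum_{i=1}^n\big(\varphi(X_i)-\mathbf E_{\mathbb Q}\varphi\big).$$

**Step 1: describing halfspaces.** A *list of level $k$* is a set of at most $r$ pairs $(i,y)$ with $1\le i\le m_k$ and $y=\pm1$. It *describes* the random halfspace $\{x:v^\top\tilde x>0\}$, where $v$ is the shortest solution of the listed equations $v^\top\tilde X_i=y$. If there is no solution, take $v=0$. The only list of level $0$ is empty, and it describes $\emptyset$. The number of ways to choose one list of level $k$ and one of level $k+1$ is at most

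$$\Big(\sum_{j\le r}\binom{2m_{k+1}}j\Big)^2\le\Big(\frac{2e\,m_{k+1}}r\Big)^{2r}\le(8e\cdot4^k)^{2r}\le e^{(3k+7)r}. \tag{6}$$

*Every halfspace $B$ agrees on $X_1,\dots,X_{m_k}$ with a halfspace $B_k$ described by a list of level $k$.* To see this, let $y_i=1$ if $X_i\in B$ and $y_i=-1$ otherwise. The constraints

$$y_i\,v^\top\tilde X_i\ge1\qquad(i\le m_k)$$

are feasible: take the vector defining $B$, slightly decrease its last coordinate, and scale up. Let $v$ be the shortest feasible vector. It is also the shortest solution of the equations given by its tight constraints, since a small step toward a shorter solution would stay feasible. At most $p+1\le r$ of these equations imply the others, and they form the required list.

**Step 2: one exponential moment.** Fix a list of level $k$ and a list of level $k+1$, and write $m=m_k$ and $\lambda=\lambda_k$. Let $\varphi$ be the indicator of the second described halfspace minus that of the first. Let $A$ be the event that $\varphi(X_i)=0$ for all $i\le m$. We claim that

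$$\mathbf E\big[\mathbf 1_A\,e^{\lambda S(\varphi)}\big]\le e^{7r}. \tag{7}$$

Let $I$ be the set of indices in the two lists, so $|I|\le2r$, and condition on $(X_i)_{i\in I}$. This fixes $\varphi$, its mean $\mu=\mathbf E_{\mathbb Q}\varphi$, and $q=\mathbb Q(\varphi\ne0)\ge|\mu|$. The other points remain i.i.d. Put $J=\{i\notin I:m<i\le n\}$. Indices with $m<i\le n$ exist only if $m<n$, and in that case $\lambda\le1$. So on $A$,

$$\lambda S(\varphi)\le\lambda(m\wedge n)\,q+4r+\lambda\sum_{i\in J}\big(\varphi(X_i)-\mu\big),$$

where the three terms account for the indices $i\le m$, the remaining indices in $I$, and $J$. We now use three estimates.

- We have $\lambda(m\wedge n)\le\lambda\sqrt{(m+r)n}=(m+r)/2$.
- For $i\in J$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbf E\,e^{\lambda(\varphi(X_i)-\mu)}\le e^{-\lambda\mu}(1+\lambda\mu+\lambda^2q)\le e^{\lambda^2q}$. The product over $J$ is at most $e^{q(m+r)/4}$.
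- The event $A$ is independent of $(X_i)_{i\in J}$. It requires at least $m-2r$ independent points to miss a set of mass $q$, so its probability is at most $e^{-q(m-2r)}$.

The conditional expectation is therefore at most

$$\exp\Big(4r+q\Big[\frac{m+r}2+\frac{m+r}4-(m-2r)\Big]\Big)=\exp\Big(4r+q\,\frac{11r-m}4\Big)\le e^{7r},$$

which proves (7).

**Step 3: summing over levels.** Call a pair of lists as in Step 2 *bad* if $A$ occurs and $\lambda_kS(\varphi)>(4k+15)r$. By (6), (7) and Markov's inequality, the probability that some pair is bad is at most

$$\sum_{k\ge0}e^{(3k+7)r+7r-(4k+15)r}=\frac1{e^r-1}\le\delta.$$

Suppose that no pair is bad, and let $B$ be any halfspace. The sets from Step 1 satisfy $B_0=\emptyset$, and $B_{k+1}$ agrees with $B_k$ on the first $m_k$ points. Hence for every $j$,

$$S(\mathbf 1_{B_j})=\sum_{k<j}S(\mathbf 1_{B_{k+1}}-\mathbf 1_{B_k})\le2\sqrt{nr}\sum_{k\ge0}\frac{4k+15}{2^k}=76\sqrt{nr}.$$

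It remains to let $j\to\infty$. Almost surely the sequence $(X_i)$ is dense in $\mathbb R^p$. Then each $x\notin\partial B$ is a convex combination of finitely many $X_i$ lying on its own side of $\partial B$. Since $B_j$ and its complement are convex, $\mathbf 1_{B_j}\to\mathbf 1_B$ off $\partial B$. The same convergence holds at every $X_i$ by construction. Bounded convergence gives $S(\mathbf 1_B)\le76\sqrt{nr}$ whenever $\mathbb Q(\partial B)=0$.

Finally, any halfspace $\{v^\top\tilde x>0\}$ is an increasing limit of halfspaces $\{v^\top\tilde x>t\}$ with null boundary: let $t\downarrow0$ avoid the countably many atoms of the law of $v^\top\tilde X_1$. So the bound holds for all halfspaces, and dividing by $n$ proves the lemma. □

## B f-GAN

**Theorem 1** (restated)**.** *Under Assumptions 1 and 2 with $\kappa\le1$, with probability at least $1-\delta$,*

$$\|\hat\theta_n-\theta\|\wedge1\le6\big(76\sqrt{r/n}+\epsilon+K\kappa\big).$$

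*For $c$ small enough, (5) follows whenever $\kappa\le C_0(\sqrt{p/n}+\epsilon)$, $\sqrt{p/n}+\epsilon\le c$ and $n\ge c^{-2}\log(1/\delta)$.*

*Proof.* Let $t=\|\hat\theta_n-\theta\|$, which we may assume is positive. The halfspace

$$\{x:(\theta-\hat\theta_n)^\top(x-\hat\theta_n)>0\} \tag{8}$$

has mass $\Phi(t)$ under $\mathbb P_\theta$ and mass $1/2$ under $\mathbb P_{\hat\theta_n}$. Since $\Phi$ is increasing and concave on $[0,\infty)$ and $\Phi(1)>5/6$, the difference is at least $(t\wedge1)/3$.

Because $\hat\theta_n$ minimizes (3), Lemma 1 gives $\rho(\hat{\mathbb Q}_n,\mathbb P_{\hat\theta_n})\le\rho(\hat{\mathbb Q}_n,\mathbb P_\theta)+2K\kappa$. By the triangle inequality,

$$\frac{t\wedge1}3\le\rho(\mathbb P_\theta,\mathbb P_{\hat\theta_n})\le2\rho(\hat{\mathbb Q}_n,\mathbb P_\theta)+2K\kappa\le2\big(\rho(\hat{\mathbb Q}_n,\mathbb Q)+\epsilon+K\kappa\big).$$

Lemma 2 applies because $\mathbb Q\ge(1-\epsilon)\mathbb P_\theta$, and (4) follows.

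For (5), put $C_1=6(132+KC_0)$ and $c=C_0^{-1}\wedge(3C_1)^{-1}$, so that $\kappa\le1$. Since $r\le3p+\log(1/\delta)$ and $76\sqrt3<132$, the right side of (4) is at most

$$C_1\Big(\sqrt{p/n}+\epsilon+\sqrt{\log(1/\delta)/n}\Big)\le2C_1c<1.$$

Hence $t\wedge1=t$, and (5) holds with $C=2C_1$. □

## C Adaptation

*Proof of Corollary 1.* Restrict the supremum in (2) to halfspaces whose normal vector has at most $2s$ nonzero entries. Symmetry, the triangle inequality and the proof of Lemma 1 are unchanged, and (8) is such a halfspace. Each such halfspace depends on at most $d$ coordinates. Apply Lemma 2 to each of the $\binom pd$ marginals of $\mathbb Q$ on $d$ coordinates, with failure probability $\delta/\binom pd$, and conclude as in Appendix B. □

*Proof of Corollary 2.* Both lemmas apply as stated. The halfspace (8) has mass $1/2$ under $\mathcal N(\hat\theta_n,\Gamma)$ for every positive definite $\Gamma$, and mass at least $\Phi(t/\sqrt{\|\Sigma\|_2})$ under $\mathcal N(\theta,\Sigma)$. The proof of (4) now goes through with $t/\sqrt{\|\Sigma\|_2}$ in place of $t$. □
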